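# A Short Probabilistic Analysis of an Infeasible-Interior-Point Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anstreicher, Ji, Potra, and Ye proved that Potra's infeasible-interior-point algorithm, started without knowledge of an optimal solution and combined with Ye's projection scheme, solves a random linear program exactly in $O(n\ln(n))$ expected iterations. The programs come from the strictly complementary version of Todd's degenerate Gaussian model. We give a short proof of this theorem. One comparison shows that the partition is identified and that both projections succeed, and the probabilistic part reduces to a single moment estimate.

**Keywords:** Linear Programming, Average-Case Analysis, Infeasible-Interior-Point Algorithm, Finite Termination.

## 1. Introduction

The probabilistic study of interior point algorithms asks how soon an exact solution can be extracted from the iterates when the data are random. Todd (1991) introduced Gaussian models for such questions, and Ye (1994) obtained high probability bounds using the projection scheme of Ye (1992) (see also Mehrotra and Ye 1993). Anstreicher, Ji, Potra, and Ye (1999), hereafter AJPY, treated a model that allows degeneracy and supplies no feasible starting point. For the algorithm of Potra (1994), initialized from the data alone, they bounded the expected number of iterations by $O(n\ln(n))$. Spielman and Teng (2003) later gave a smoothed analysis of termination for a different algorithm, and Xiong (2025) analyzed a first-order method on a related model. We know of no second proof of the AJPY theorem.

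The original proof first finds a threshold for identifying the optimal partition, and then a second threshold for the success of the primal projection. The resulting iteration bound is a sum of products of dependent random variables. These are estimated in five lemmas, using a covariance bound, three auxiliary results on minima and maxima, and distributional results of Girko (1974) and Todd (1991) for random linear systems.

The purpose of this paper is to prove the same theorem with two observations. First, let $\mu$ be the average of the products $x_js_j$. The components that should vanish and the corrections made by the projections are all $O(\mu)$, so eventually all are at most $\sqrt\mu/2$. But $x_js_j\ge 3\mu/4$, so the partner of each vanishing component is at least $3\sqrt\mu/2$. This settles the partition and both projections at once. Second, the constant in $O(\mu)$ enters only through its logarithm, so we may replace it by a power of one crude sum $M$. The only heavy-tailed part of $M$ is bounded by reciprocals of standard normal variables. It then suffices to estimate $E[\sqrt M]$, and the dependencies disappear in one application of the Cauchy-Schwarz inequality.

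Several ingredients are borrowed. The orthogonality relation behind Lemma 2.1 is standard for infeasible methods (Mizuno 1994, Zhang 1994) and is also the starting point of AJPY. Separating large from small components by centrality goes back to Ye (1992) and Güler and Ye (1993). We bound a pseudoinverse row by row, as Sankar, Spielman, and Teng (2006, Lemma 3.2) do for square matrices. The general plan of passing through a condition number is that of Smale (1997), and was used for termination by Spielman and Teng (2003).

No lemma of AJPY is used. Their analysis takes a lower bound on the steplength from Potra (1994). In the Appendix we prove directly that steps of the required length are always available, so Potra's estimate is quoted only to confirm that his particular rule takes such steps.

## 2. The Infeasible-Interior-Point Algorithm

We write $e$ for the vector of ones, $X=\mathrm{diag}(x)$ and similarly for other vectors, $\|\cdot\|$ for the Euclidean and spectral norms, and $G^+$ for the Moore-Penrose inverse of $G$. The problems are

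$$\text{(LP)}\quad \min\{c^\top x\mid Ax=b,\ x\ge0\},\qquad \text{(LD)}\quad\max\{b^\top y\mid A^\top y+s=c,\ s\ge0\},$$

where $A$ is $m\times n$ of rank $m$, and $n\ge2$. Fix an optimal solution $(\hat x,\hat s,\hat y)$, which is unknown to the algorithm, and put

$$z=\hat x+\hat s,\qquad W=2n+\|z\|_1 .$$

The starting point is

$$(x^0,s^0,y^0)=(\rho e,\rho e,0),\qquad \rho=1+\|A^+b\|_\infty+\|c\|_\infty. \tag{2.1}$$

For $(x,s)>0$, let $\Delta_{x,s}(r_1,r_2,r_3)$ be the solution $(u,v,w)$ of $Su+Xv=r_1$, $Au=r_2$, $A^\top w+v=r_3$. An iteration with steplength $\theta$ consists of a predictor and two corrections:

$$\begin{aligned}
(u,v,w)&=\Delta_{x,s}(-Xs,\ b-Ax,\ c-A^\top y-s),\\
(\bar x,\bar s,\bar y)&=(x,s,y)+\theta(u,v,w),\\
(\tilde x,\tilde s,\tilde y)&=(\bar x,\bar s,\bar y)+\Delta_{\bar x,\bar s}(-\theta^2Uv,0,0),\\
(x',s',y')&=(\tilde x,\tilde s,\tilde y)+\Delta_{\bar x,\bar s}\big((\tilde x^\top\tilde s/n)e-\tilde X\tilde s,0,0\big).
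\end{aligned}$$

Let $\mathcal N(\alpha)$ be the set of $(x,s)>0$ with $\|Xs-\mu e\|\le\alpha\mu$, where $\mu=x^\top s/n$. Call $\theta\in(0,1)$ *admissible* if the segment from $(x,s)$ to $(\bar x,\bar s)$ lies in $\mathcal N(1/2)$ and $(x',s')\in\mathcal N(1/4)$. The algorithm takes admissible steps $\theta_k$, so every iterate satisfies

$$x_js_j\ge\tfrac34\mu,\qquad j=1,\dots,n. \tag{2.2}$$

(A step of length one is taken only if it reaches an exact solution. This can only shorten the run, and we ignore it.)

The method is designed to multiply $\mu$ and both residuals by $1-\theta_k$; the algebra is given in the Appendix. Thus at iteration $k$, with $\psi=\prod_{i<k}(1-\theta_i)$,

$$\mu=\psi\rho^2,\qquad b-Ax=Aa,\qquad c-A^\top y-s=d, \tag{2.3}$$

where $a=\psi(A^+b-\rho e)$ and $d=\psi(c-\rho e)$. By (2.1),

$$\|a\|_\infty,\ \|d\|_\infty\le2\psi\rho\le2\mu. \tag{2.4}$$

**Lemma 2.1.** Let $x^\psi=\psi\rho e+(1-\psi)\hat x$ and $s^\psi=\psi\rho e+(1-\psi)\hat s$. Then $x^\top s^\psi+s^\top x^\psi\le W\mu$.

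*Proof:* By (2.3), the point $(x^\psi,s^\psi,(1-\psi)\hat y)$ has the same residuals as $(x,s,y)$. Hence $x-x^\psi$ is in the nullspace of $A$ and $s-s^\psi$ is in the range of $A^\top$, so these vectors are orthogonal. Since $\hat x^\top\hat s=0$,

$$x^\top s^\psi+s^\top x^\psi=x^\top s+(x^\psi)^\top s^\psi=n\mu+n\psi^2\rho^2+\psi(1-\psi)\rho\|z\|_1\le W\mu.\qquad\square$$

All that we need from the steplength rule is that, for an absolute constant $\kappa>0$,

$$\theta_k\ge\kappa/W\quad\text{for all }k. \tag{2.5}$$

The following consequence of Lemma 2.1 is proved in the Appendix.

**Proposition 2.2.** At every iteration, each $\theta\in(0,1/(25W)]$ is admissible.

Thus (2.5) holds for any rule that attains a fixed fraction of the supremum of the admissible steps. It also holds for the rule that halves $\theta$ until it is admissible.

For Potra's own rule, Lemmas 3.2 and 3.3 of Potra (1994), specialized to these neighborhoods and this starting point as in Section 2 of AJPY, state that

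$$\theta_k\ge\min\left\{\frac{2}{1+\sqrt{1+4\gamma\lambda}},\ \frac{0.321}{\sqrt\lambda}\right\}.$$

Here $0<\gamma<6$,

$$\lambda=\tfrac1{\sqrt2}\left(\tfrac n2+2\eta_p\eta_d+\sqrt2(\eta_p^2+\eta_d^2)+(\sqrt2+1)\sqrt{n(\eta_p^2+\eta_d^2)}\right),$$

$\eta_p=\frac2{\sqrt3}(2n+\|z\|_1/\rho)(1+\|A^+b\|_\infty/\rho)$, and $\eta_d$ is the same with $c$ in place of $A^+b$. By (2.1) we have $\eta_p,\eta_d\le4W/\sqrt3$, so $\lambda=O(W^2)$ and this rule also satisfies (2.5).

## 3. Finite Termination

Given an iterate $(x,s,y)$, the termination scheme puts the columns of $A$ with $x_j\ge s_j$ in a matrix $B$, and the others in $N$. Subscripts $B$ and $N$ denote the corresponding parts of a vector. The scheme then solves the projection problems

$$\min\{\|x_B^*-x_B\|\mid Bx_B^*=b\},\qquad \min\{\|y^*-y\|\mid B^\top y^*=c_B\},$$

and sets $x_N^*=0$, $s^*=c-A^\top y^*$. It *succeeds* if both systems are consistent and $x^*,s^*\ge0$. In that case $x^*$ and $(y^*,s^*)$ are feasible and complementary, and hence optimal. Let $K$ be the first iteration at which the scheme succeeds. AJPY ask only for an optimal solution of LP, so a bound on $K$ also bounds their iteration count.

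Assume now that $z>0$ and that $\hat x$ and $\hat s$ are both nonzero. From here on, $B$ and $N$ refer to the *optimal* partition, so that $\hat x_B>0$ and $\hat s_N>0$. Define

$$M=W+\rho+\|A\|+\|B^+\|+\sum_{j=1}^n\frac1{z_j}.$$

Since $z_j+1/z_j\ge2$, we have $M\ge4n\ge8$.

**Theorem 3.1.** The scheme succeeds at every iterate with $\mu\le M^{-10}$. Consequently, under (2.5),

$$K\le1+\frac{12}{\kappa}\,W\ln(M). \tag{3.1}$$

*Proof:* Each component of $x_B^\psi$ or $s_N^\psi$ is a convex combination of $\rho\ge1$ and some $z_j$, and so is at least $1/M$. Lemma 2.1 and (2.4) therefore give

$$\|x_N\|,\ \|s_B\|,\ \|a\|,\ \|d\|\le M^2\mu .$$

Let $x^*$ and $(y^*,s^*)$ be the projections formed with the optimal partition. They exist because $B\hat x_B=b$ and $B^\top\hat y=c_B$. By (2.3),

$$x_B^*-x_B=B^+(Aa+Nx_N),\qquad s_N^*-s_N=d_N-N^\top(B^+)^\top(s_B+d_B).$$

It follows that

$$\|x_N\|,\ \|s_B\|,\ \|x_B^*-x_B\|,\ \|s_N^*-s_N\|\ \le\ 3M^4\mu\ \le\ \frac{3\sqrt\mu}{M}\ \le\ \frac{\sqrt\mu}2 .$$

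If $j$ indexes a column of $B$, then $s_j\le\frac12\sqrt\mu$, and (2.2) forces $x_j\ge\frac32\sqrt\mu$. Hence both $x_j>s_j$ and $x_j^*>0$. If $j$ indexes a column of $N$, the same argument gives $s_j>x_j$ and $s_j^*>0$. The scheme thus selects the optimal partition and succeeds.

Finally, by (2.3) and (2.5), the value of $\mu$ at iteration $k$ is at most $M^2\exp(-\kappa k/W)$. This is at most $M^{-10}$ once $k\ge12W\ln(M)/\kappa$. $\square$

## 4. Random Linear Programs

We use the model that AJPY call TDMV1, a case of Model 1 of Todd (1991).

**Todd's Degenerate Model (TDMV1):** Fix $m\le n$ and $1\le n_1\le n-1$. The $m\times n$ matrix $A=(B,N)$ has independent $N(0,1)$ entries, and $B$ consists of its first $n_1$ columns. The components of $\hat x_B$ and $\hat s_N$ are independent with the $|N(0,1)|$ distribution, while $\hat x_N=0$ and $\hat s_B=0$. The components of $\hat y$ are i.i.d. with mean and variance $O(1)$. The remaining data are $b=A\hat x$ and $c=\hat s+A^\top\hat y$.

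With probability one, $A$ has rank $m$ and $(\hat x,\hat s,\hat y)$ is optimal with $z>0$, so Theorem 3.1 applies. The instance is primal or dual degenerate when $n_1\ne m$. These cases need no separate treatment.

## 5. Probabilistic Analysis

It remains to take the expectation in (3.1).

**Lemma 5.1.** For TDMV1, $E[\sqrt M]=O(n)$.

*Proof:* Let $G$ be whichever of $B$ and $B^\top$ has no more rows than columns, and let $g_1,\dots,g_\ell$ be its rows, where $\ell\le n$. For each $i$, choose a unit vector $t_i$ that is orthogonal to the other rows and depends only on them. Then $\zeta_i=g_i^\top t_i$ is standard normal, and $t_i/\zeta_i$ solves $Gh=e_i$, where $e_i$ is the $i$th coordinate vector. The solution of least norm is $G^+e_i$, so

$$\|B^+\|=\|G^+\|\le\sum_{i=1}^\ell\|G^+e_i\|\le\sum_{i=1}^\ell\frac1{|\zeta_i|}.$$

By subadditivity of the square root,

$$\sqrt M\le\sqrt{W+\rho+\|A\|}+\sum_{i=1}^\ell|\zeta_i|^{-1/2}+\sum_{j=1}^nz_j^{-1/2}.$$

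The two sums contain at most $2n$ terms. Each is distributed as $|N(0,1)|^{-1/2}$, which has finite mean because the normal density is bounded.

For the first term, note that $\|A^+b\|\le\|\hat x\|$, so $\rho\le1+\|z\|_1+\|A\|\,\|\hat y\|$. Also $E[W]\le3n$, $E[\|A\|^2]\le mn\le n^2$, and $E[\|\hat y\|^2]=O(n)$. Hence $E[W+\rho+\|A\|]=O(n^{3/2})$, and the first term has mean $O(n^{3/4})$. $\square$

**Theorem 5.2 (Anstreicher, Ji, Potra, and Ye 1999).** Let the algorithm of Section 2 be started at (2.1) on an instance of TDMV1, using Potra's steplength rule or any other rule that takes admissible steps satisfying (2.5). Then the scheme of Section 3 yields exact optimal solutions of LP and LD after $E[K]=O(n\ln(n))$ expected iterations, uniformly in $m$ and $n_1$.

*Proof:* Minkowski's inequality gives $E[W^2]^{1/2}\le2n+\sum_jE[z_j^2]^{1/2}=3n$. The function $\ln^2(t)$ is concave for $t\ge\sqrt8$, and $\sqrt M\ge\sqrt8$. By the inequalities of Cauchy-Schwarz and Jensen, and Lemma 5.1,

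$$E[W\ln(M)]\le2\,E[W^2]^{1/2}\,E[\ln^2(\sqrt M)]^{1/2}\le6n\ln\big(E[\sqrt M]\big)=O(n\ln(n)).$$

The theorem follows from (3.1). $\square$

The proof uses only the distribution of $A$, the distribution of each single $z_j$, and the bound on $E[\|\hat y\|^2]$. The theorem therefore remains true under arbitrary dependence among $A$, $\hat y$, and the components of $z$.

## 6. Application to Other Algorithms

AJPY point out that their analysis extends to other infeasible methods, and the same is true here. Fix $p\ge1$ and $\omega\in(0,1]$. Consider a method started at (2.1) whose iterates are positive and satisfy the following conditions:

- Both residuals equal their initial values times a common $\psi\in[0,1]$, with $\psi\rho^2\le\mu$.
- $x_js_j\ge\omega\mu$ for all $j$.
- Each iteration multiplies $\mu$ by at most $1-\kappa/W^p$.

Lemma 2.1 and (2.4) hold as before. The proof of Theorem 3.1 goes through for $\mu\le\omega M^{-10}$, with $\frac12\sqrt{\omega\mu}$ in place of $\frac12\sqrt\mu$. Since $E[W^{2p}]^{1/2}=O(n^p)$, the proof of Theorem 5.2 then gives $E[K]=O(n^p\ln(n))$ on TDMV1.

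## Appendix

Here we verify the facts about the algorithm stated in Section 2. The estimates are of the usual predictor-corrector type (Mizuno, Todd, and Ye 1993; Potra 1994).

**Lemma A.1.** Suppose that $(x,s)>0$, $x_js_j\ge\tau>0$ for all $j$, $Sf+Xg=r$, and $f^\top g=0$. Then

$$\|X^{-1}f\|,\ \|S^{-1}g\|\le\|r\|/\tau,\qquad\|Fg\|\le\|r\|^2/(2\tau).$$

*Proof:* The vectors $(SX^{-1})^{1/2}f$ and $(XS^{-1})^{1/2}g$ are orthogonal, and their sum is $(XS)^{-1/2}r$. Their squared norms therefore add up to at most $\|r\|^2/\tau$. Multiplying each vector by $(XS)^{-1/2}$ gives the first two bounds, and taking their componentwise product gives the third. $\square$

*Proof of (2.3):* The predictor multiplies both residuals by $1-\theta$, and the corrections leave them unchanged. Put $\nu=(1-\theta)\mu$. Let $(f^1,g^1)$ be the first correction to $(\bar x,\bar s)$, let $(f,g)$ be the sum of the two corrections, and put $h=F^1g^1$. Both pairs lie in $\ker(A)\times\mathrm{range}(A^\top)$, so $e^\top h=e^\top Fg=0$. We have

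$$\bar X\bar s=(1-\theta)Xs+\theta^2Uv,\qquad\tilde X\tilde s=(1-\theta)Xs+h, \tag{A.1}$$

and so $\tilde x^\top\tilde s/n=\nu$. Adding the two corrector equations gives

$$\bar Sf+\bar Xg=\nu e-\bar X\bar s-h,\qquad\text{whence}\qquad X's'=\nu e+Fg-h. \tag{A.2}$$

Thus $x'^\top s'/n=\nu$, and (2.3) follows by induction. $\square$

*Proof of Proposition 2.2:* Let $0<\theta\le1/(25W)$, so that $\theta\le1/100$. Since $x^\psi,s^\psi\ge\psi\rho e$, Lemma 2.1 and (2.4) give

$$\|Sa\|+\|Xd\|\le2\psi\rho(e^\top s+e^\top x)\le2W\mu.$$

By (2.3), $u-a\in\ker(A)$ and $v-d\in\mathrm{range}(A^\top)$. Apply Lemma A.1 to this pair, with $\tau=3\mu/4$ and $r=-(Xs+Sa+Xd)$. Since $\|Xs\|\le n\mu\le W\mu/2$, we obtain

$$\|X^{-1}u\|\le(\|r\|+\|Sa\|)/\tau\le6W,$$

and likewise $\|S^{-1}v\|\le6W$. Hence $(\bar x,\bar s)>0$, and $\theta^2\|Uv\|\le\frac54\mu(6W\theta)^2\le\nu/12$. By (A.1),

$$\|\bar X\bar s-\nu e\|\le\nu/4+\nu/12=\nu/3.$$

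All the products $\bar x_j\bar s_j$, and so also their mean $\bar\mu$, are then at least $2\nu/3$. Therefore $\|\bar X\bar s-\bar\mu e\|\le\nu/3\le\bar\mu/2$. The same holds for every shorter step, so the predictor segment lies in $\mathcal N(1/2)$.

Now use Lemma A.1 at $(\bar x,\bar s)$ with $\tau=2\nu/3$. The first correction has a right-hand side of norm at most $\nu/12$, so $\|h\|\le\nu/192$. The right-hand side for $(f,g)$ in (A.2) then has norm at most $\nu/2$. This gives $\|\bar X^{-1}f\|,\|\bar S^{-1}g\|\le3/4$ and $\|Fg\|\le3\nu/16$. Hence $(x',s')>0$ and $\|X's'-\nu e\|\le3\nu/16+\nu/192<\nu/4$, so $(x',s')\in\mathcal N(1/4)$. $\square$
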